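# One PAV Calibrator for All Proper Scoring Rules and All Priors: Minimax Rates on Partial Orders and the Price of Class Imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract.** On its training data, the pool-adjacent-violators (PAV) algorithm gives monotone log-likelihood-ratios that are optimal for every regular binary proper scoring rule and every prior. We determine how much of this survives on new data. Let the scores lie in a partially ordered set with at least three points and width $d$. Let $T_1\ge d$ target scores and $T_2\ge d$ non-target scores be drawn independently from two arbitrary distributions, and put $\beta=d\,|\log(T_2/T_1)|/\min(T_1,T_2)$. We give a combinatorial formula for the minimax excess risk of every rule at every prior, and one regularized PAV calibrator that attains all these risks. Both hold up to a factor $O(1+\beta)$, with absolute constants. For real-valued scores and arbitrary sample sizes, we also find the order of the best factor that any single calibrator can achieve. It is $\Theta(1)$ for bounded $\beta$ and $\Theta(\log\beta/\log\log\beta)$ for large $\beta$, and a version of PAV attains it.

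**Key words.** pool-adjacent-violators algorithm, proper scoring rule, log-likelihood-ratio, minimax risk, partial order, class imbalance

## 1. Introduction

Brümmer and du Preez [3] proved that one PAV solution is optimal for all regular binary proper scoring rules and, in log-likelihood-ratio (LLR) form, for all priors. That theorem concerns the training data. Their closing discussion turns to using the solution on new data, and as a reference for evaluating other calibrators. This raises a statistical question. Can a calibrator that knows neither the rule nor the prior do as well on new data as one designed for that rule and prior?

We show that it can, up to an absolute constant, provided that the smaller sample is at least the width of the order and the classes are not exponentially imbalanced in the sense measured by $\beta$. For real scores we show that the second condition is necessary, and we find the exact order of the loss when it fails.

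The rest of this section defines the setting and the calibrator. The results are stated in §2 and compared with earlier work in §3. Partial orders are treated in §4 and extreme imbalance in §5. A discussion follows in §6, and Appendix A evaluates the rate in two examples.

### 1.1. Calibration on new data

Scores lie in a partially ordered set $(X,\preceq)$ with a measurable order relation. Its *width* $d$ is the largest size of an antichain. Real scores have $d=1$. Scores tagged with a recording condition, and vectors of quantized scores, give larger finite widths.

Target scores have distribution $P$ and non-target scores have distribution $Q$. Nothing is assumed about $P$ and $Q$. We observe independent i.i.d. samples of sizes $T_1$ and $T_2$, with counting measures $A$ and $B$. A *calibrator* turns the samples into an LLR map $w:X\to[-\infty,\infty]$. It may be randomized, and $w$ need not be monotone.

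### 1.2. Scoring rules, priors and thresholds

A *regular binary proper scoring rule* (RBPSR) is given by a probability measure $\rho$ on $(0,1)$. It charges a target and a non-target, respectively,

$$C_\rho(\theta_1,q)=\int_{(q,1)}\frac{\rho(d\eta)}{\eta},\qquad C_\rho(\theta_2,q)=\int_{(0,q]}\frac{\rho(d\eta)}{1-\eta}.$$

Let $\sigma(u)=1/(1+e^{-u})$. At prior log-odds $\pi$, the risk of $w$ is

$$\sigma(\pi)\,\mathbb E_P\, C_\rho(\theta_1,\sigma(w+\pi))+\sigma(-\pi)\,\mathbb E_Q\, C_\rho(\theta_2,\sigma(w+\pi)).$$

By Fubini's theorem this equals

$$R_\mu(w)=\int D_u(\{w\ge u\})\,\mu(du),\qquad D_u(U)=\frac{P(U^c)+e^uQ(U)}{\min(1,e^u)}.\tag{1}$$

Here $\mu$ is the image of $\min\{\sigma(\pi)/\eta,\ \sigma(-\pi)/(1-\eta)\}\,\rho(d\eta)$ under $\eta\mapsto\operatorname{logit}\eta-\pi$. The quantity $D_u(U)$ is the normalized cost of accepting the scores in $U$ at LLR threshold $u$.

The measure $\mu$ is finite and nonzero. Up to scale, every such measure on $\mathbb R$ arises, already at $\pi=0$. So "every RBPSR and every prior" means "every $\mu$".

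### 1.3. Regularized PAV-LLR

Let $a,b$ be finitely supported measures of target and non-target weight. Their isotonic regression, written as odds, is a nondecreasing function $f:X\to[0,\infty]$, which we call their *fit*. Off the support we use the largest fitted value below $x$, or $0$ if there is none. On a total order the fit is computed by PAV.

We use the following standard property [2]. We have $b(f=\infty)=0$, and for finite $y$,

$$\begin{aligned}a(E)&\ge y\,b(E)&&\text{if $E$ is a lower subset of }\{f=y\},\\ a(E)&\le y\,b(E)&&\text{if $E$ is an upper subset of }\{f=y\}.\end{aligned}\tag{2}$$

Consequently $\{f\ge z\}$ and $\{f>z\}$ both maximize $a(U)/z-b(U)$ over upper sets $U$.

Put $u_0=\log(T_2/T_1)$. To a threshold $u$ we always associate $z=e^{u-u_0}$. Let $\hat f$ be the fit of $(A,B)$. The PAV-LLR solution $w_{\rm PAV}=u_0+\log\hat f$ minimizes the empirical version $\hat R_\mu$ of (1) over monotone maps.

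Since $w_{\rm PAV}$ can have infinite logarithmic risk, it must be regularized. As in Venn–Abers prediction [18], let $f^+(x)$ be the value at $x$ of the fit of $(A+\delta_x,B)$. Let $f^-(x)$ be the value at $x$ of the fit of $(A,B+\delta_x)$. Lemma 3 shows that $f^-\le\hat f\le f^+$. Our basic calibrator is

$$\hat w_0=u_0+\log\operatorname{median}(f^-,1,f^+).$$

It accepts $\{f^+\ge z\}$ at thresholds $u\le u_0$, and $\{f^-\ge z\}$ at thresholds $u>u_0$.

For extreme imbalance we need a damped version $\hat w_s$, with $s\ge0$. Suppose $T_1\le T_2$; otherwise exchange the classes. In the *middle range* $0<u\le u_0$, it accepts

$$\{\max(\hat f,\ e^{-s}f^+)\ge z\}.\tag{3}$$

At other thresholds it accepts the same set as $\hat w_0$. These sets are nested, and $\hat w_s(x)$ is the largest threshold at which $x$ is accepted.

## 2. Main problem statement and results

The *regret* of a calibrator and the *minimax regret* are

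$$\operatorname{Reg}_\mu(\hat w)=\mathbb E R_\mu(\hat w)-\inf_{w\text{ monotone}}R_\mu(w),\qquad M(\mu)=\inf_{\hat w}\sup_{P,Q}\operatorname{Reg}_\mu(\hat w).$$

The calibrator in $M(\mu)$ may depend on $\mu$. The problem is to evaluate $M(\mu)$, and to approach it with a calibrator that does not depend on $\mu$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

The rate is defined as follows.

1. Put
$$\tau(u)=\frac{1+e^{-u}}{T_1}+\frac{1+e^{u}}{T_2}.$$
The *cost* of a closed interval $I$ with midpoint $u$ and length $0<|I|\le1$ is $c(I)=\tau(u)/|I|^2$. This is roughly the probability that a score needs for its LLR to be located within $I$.

2. Disjoint finite sets $S_1,\dots,S_k\subseteq X$ form an *ordered family* if $x\in S_i$, $y\in S_j$ and $x\prec y$ imply $i<j$. In particular each $S_j$ is an antichain.

3. A *stack* is an ordered family together with intervals $I_1,\dots,I_k$ as in item 1, listed from left to right, with disjoint interiors. Its cost is $\sum_j|S_j|\,c(I_j)$.

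4. With $u_-=-\log(T_1/d)$ and $u_+=\log(T_2/d)$, put
$$\kappa^*=\sup_{\text{stacks of cost}\ \ge1}\ \min_j\ \mu(I_j)|I_j|,\qquad \mathcal R(\mu)=\kappa^*+\mu\big(\mathbb R\setminus(u_-,u_+)\big).$$

Short intervals have large cost, so $\kappa^*>0$. Recall that $\beta=d\,|u_0|/\min(T_1,T_2)$.

**Theorem 1.** *Let $X$ have at least three points and width $d\le\min(T_1,T_2)$. For every $\mu$:*

*(i) Every calibrator has regret $\gtrsim\mathcal R(\mu)$ for some $P,Q$ with a monotone likelihood ratio.*

*(ii) For all $P,Q$,*
$$\mathbb ER_\mu(\hat w_0)-\mathbb E\hat R_\mu(w_{\rm PAV})\lesssim(1+\beta)\,\mathcal R(\mu).$$

The best monotone risk lies between the two expectations in (ii). Therefore

$$\mathcal R(\mu)\lesssim M(\mu)\le\sup_{P,Q}\operatorname{Reg}_\mu(\hat w_0)\lesssim(1+\beta)\,\mathcal R(\mu).$$

To measure what is lost by not knowing $\mu$, define the *price*

$$\Pi=\inf_{\hat w}\ \sup_\mu\ \frac{\sup_{P,Q}\operatorname{Reg}_\mu(\hat w)}{M(\mu)}.$$

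**Theorem 2.** *Let $X=\mathbb R$. For all $T_1,T_2\ge1$,*

$$\Pi\asymp\frac{\log(16+\beta)}{\log\log(16+\beta)}.$$

*This order is attained by $\hat w_0$ when $\beta$ is below an absolute constant, and by $\hat w_s$ with $s=\lceil\log\beta\rceil$ otherwise.*

Thus, for real scores, one calibrator can be within a constant of minimax for all rules and priors exactly when $\max(T_1,T_2)\le e^{O(\min(T_1,T_2))}$.

## 3. Relationship to previous work

PAV goes back to Ayer et al. [1]. Its simultaneous optimality on the training data is treated in [2, 3], and through level sets on partial orders in [11]. Its prior independence is from [3]. Mixture representations such as (1) are classical [16].

For new data with real scores, Hu, Tian and Yang [10] and Gopalan et al. [8] show that PAV competes with monotone maps under whole classes of bounded losses. The rate in [10] is $T^{-1/2}$ up to logarithms, where $T$ is the sample size. It is one rate for the whole class, and so does not give the optimal rate for each loss. A $T^{-1/2}$ oracle inequality for Venn–Abers prediction appears in [21]. Faster rates are known for particular losses: $T^{-2/3}$ for squared error [20], and online counterparts for squared and logarithmic loss, up to logarithms [12]. Calibration error, a different criterion, is bounded in [14].

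On partial orders, [9] and [5] obtain near-minimax bounds under a monotone regression model, mainly on lattices. The use of antichains in lower bounds appears in [9].

The closest result in aim is by Frongillo, Luo, Mehta and Schneider [7]. They give one online forecaster for $K$ labels that is within a factor $O(K\log T)$ of minimax for every proper loss. Their comparator is a constant forecast, so there is no score space, and their result does not cover two-sample LLR calibration.

We borrow several tools. The functions $f^\pm$ and the exchangeability argument of Lemma 4 are due to Vovk and Petej [18]; see [19] for their efficient computation. Subtracting a variance term from an empirical process follows [13]. Applying Dilworth's theorem [6] to a product with a chain is a device of Saks [15]. The lower bound in §4.5 uses Assouad's method [17].

The main new step for Theorem 1 is to cover the product of the score space and the thresholds by chains. Along each chain, the errors at all thresholds combine into one exponential supermartingale. This avoids any loss from summing over scales or over the width.

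## 4. Proof of minimax optimality

Section 4.1 describes $f^+$, and §4.2 proves a maximal inequality. These give a bound for finitely many separated thresholds in §4.3, which is extended to every $\mu$ in §4.4. The lower bound is in §4.5.

We will often use that $\log\tau$ is 1-Lipschitz, and that

$$\tau(u)=(1+z)(1+e^{-u})/T_1.\tag{4}$$

Exchanging the classes and reversing the order sends $u$ to $-u$ and preserves $\mathcal R$. It turns acceptance sets defined by $\ge$ into sets defined by $>$. We write the proofs for $\ge$; they hold unchanged for $>$.

For a calibrator that accepts the upper set $U_u$ at threshold $u$, put

$$\operatorname{gap}(u)=\mathbb ED_u(U_u)-\mathbb E\min_{U\text{ upper}}\hat D_u(U)\ \ge0,$$

where $\hat D_u$ is the empirical cost. The left side of Theorem 1(ii) is $\int\operatorname{gap}\,d\mu$.

For upper bounds that are uniform in $P,Q$, we may assume finite supports. To see this, replace $P,Q$ by the empirical distributions of $N$ independent draws from each. As $N\to\infty$, the averaged joint law of the training and test scores converges in total variation to the original law. Fatou's lemma then transfers bounds on the gap. It also transfers bounds on the regret, because the replacement does not increase the expected best monotone risk.

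We therefore restrict $X$ to the finite support of $P+Q$, and write

$$a=T_1P,\qquad b=T_2Q,\qquad G_z(U)=\frac{a(U)}z-b(U),\qquad \hat G_z(U)=\frac{A(U)}z-B(U).$$

### 4.1. The augmented fit

**Lemma 3.** *The functions $f^\pm$ are nondecreasing, $f^-\le\hat f\le f^+$, and $f^+>0$. Each $x$ lies in an upper set $H_x\subseteq\{f^+\ge f^+(x)\}$ such that, for all upper sets $U$ and all $z\le f^+(x)$,*

$$\hat G_z(U\cup H_x)\ge\hat G_z(U)-1/f^+(x).$$

*Proof.* Call an upper set $H$ *$y$-good* if $B(H\setminus U)\le(A(H\setminus U)+1)/y$ for every upper set $U$. Let $f'$ be the fit of $(A+\delta_x,B)$. By (2), $f^+(x)>0$, and $H_x=\{f'\ge f^+(x)\}$ is $f^+(x)$-good. This gives the displayed inequality.

Conversely, suppose that $x$ lies in a $y$-good set $H$. The set $E=H\cap\{f'\le f^+(x)\}$ contains $x$ and meets each level set of $f'$ in an upper subset. If $f^+(x)<y$, then (2) gives the contradiction

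$$A(E)+1\le f^+(x)B(E)<A(E)+1.$$

So $f^+\ge y$ on every $y$-good set. Applied to $H_x$, this gives the inclusion and monotonicity. Applied to $\{\hat f\ge y\}$, it gives $f^+\ge\hat f$. The claims about $f^-$ follow by symmetry. ∎

**Lemma 4.** *Let $A'$ be $A$ with one further independent draw from $P$, and let $\hat f'$ be the fit of $(A',B)$. For every nonrandom $\phi\ge0$,*

$$\mathbb E\sum_{f^+(x)<z}\phi_xa_x=\frac{T_1}{T_1+1}\ \mathbb E\sum_{\hat f'(x)<z}\phi_xA'_x.$$

*In particular $\mathbb E\,P(f^+<z)\le e^u$.*

*Proof.* At the extra draw, $f^+$ and $\hat f'$ agree. The identity follows because the $T_1+1$ targets are exchangeable. Finally, (2) gives $A'(\hat f'<z)\le zT_2=e^uT_1$. ∎

### 4.2. A maximal inequality

Let $\psi(r)=e^r-1-r$. For $r\ge0$ we have $\psi(-r)\le\psi(r)$ and $\psi(r/2)\le\psi(r)/4$.

**Lemma 5.** *Let $N_1,\dots,N_n$ be independent Poisson variables with means $\nu_i$. Fix a sign and numbers $r_i\ge0$. Put*

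$$h_i(r)=\pm r(N_i-\nu_i)-\nu_i\psi(r),\qquad Y_i=\sum_{l\le i}h_l(r_l).$$

*Then $\mathbb E\max_i\sup_{0\le r\le r_i}\big(Y_{i-1}+h_i(r)\big)\le8$.*

*Proof.* The Poisson moment generating function gives

$$\mathbb Ee^{h_i(r)}\le1,\qquad\mathbb Ee^{h_i(r)/2}\le e^{-\nu_i\psi(r)/4}.$$

So $e^{Y_i}$ is a supermartingale, and $\Pr(\max_iY_i>y)\le e^{-y}$ for $y>0$. The events $\{h_i(r)>y\}$, $r\ge0$, are nested, and each has probability at most $e^{-y}$. Hence $\mathbb E\exp(\frac12\sup_rh_i(r))\le2$.

Call $i$ *large* if $\nu_i\psi(r_i)>1$. If $i$ is not large and $r\le r_i$, then

$$Y_{i-1}+h_i(r)\le\max(Y_{i-1},Y_i)+1.$$

If $i$ is large and has $l$ large predecessors, then independence and Markov's inequality give

$$\Pr\big(Y_{i-1}+\sup_rh_i(r)>y\big)\le2e^{-l/4}e^{-y/2}.$$

Summing over $l\ge0$, the maximum exceeds $y+1$ with probability at most $11e^{-y/2}$. Its mean is at most $3+2\log11<8$. ∎

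Now take weights $v_1,\dots,v_k>0$, and let

$$V(v)=\max\Big\{\sum_jv_j|S_j|:\ (S_j)\text{ an ordered family}\Big\}.$$

Order the pairs $(x,j)$ by declaring $(x,i)\le(y,j)$ when $x\preceq y$ and $i\ge j$. The antichains of this order are exactly the ordered families.

The weighted form of Dilworth's theorem [6] says that the largest weight of an antichain equals the least total mass of a fractional cover of the weights by chains. Deleting elements from chains makes the cover exact. So there are masses $m_{\mathcal C}\ge0$ on chains $\mathcal C$ such that

$$\sum_{\mathcal C}m_{\mathcal C}=V(v),\qquad\sum_{\mathcal C\ni(x,j)}m_{\mathcal C}=v_j\quad\text{for all }(x,j).\tag{5}$$

**Lemma 6.** *Let $N$ be the counting measure of an i.i.d. sample of fixed size, with mean $\nu$. Let $\alpha_{xj}\ge0$ be nonrandom. Define $\bar\alpha_{xj}$ either as $\sum_{i\le j}\alpha_{xi}$ throughout, or as $\sum_{i\ge j}\alpha_{xi}$ throughout. For either sign,*

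$$\mathbb E\max_Z\sum_{(x,j)\in Z}v_j\alpha_{xj}\big[\pm(N_x-\nu_x)-\nu_x(e^{\bar\alpha_{xj}}-1)\big]\le16\,V(v),$$

*where $Z$ ranges over the lower sets of pairs. The same holds for upper sets.*

*Proof.* First let the $N_x$ be independent and Poisson. Use (5) to split the sum over chains. The set $Z$ meets a chain in an initial segment, and the pairs with a given $x$ are consecutive in the chain. For any set $E$ of indices, comparison with $\int(e^y-1)\,dy$ gives

$$\sum_{j\in E}\alpha_{xj}(e^{\bar\alpha_{xj}}-1)\ge\psi\Big(\sum_{j\in E}\alpha_{xj}\Big).$$

So the sum along the segment is bounded by the maximum in Lemma 5, where $r_i$ is the total of $\alpha$ over the chain's pairs at its $i$th score. This gives the bound $8V(v)$. For upper sets, read the chains backwards.

The maximum over $Z$ is nonnegative. It increases with the counts for the plus sign, and decreases for the minus sign. A Poisson variable with integer mean $T$ is at least $T$, and also at most $T$, with probability at least $1/2$ each [4]. Conditioning on the Poisson sample size therefore loses at most a factor 2. ∎

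We note one special case. Let $X$ be totally ordered and let $0\le\phi\le1$ be nonrandom. Taking $k=1$, the minus sign and $\alpha=\phi\log(3/2)$ gives

$$\mathbb E\max_Z\sum_{x\in Z}\phi_x(\nu_x-2N_x)\lesssim1,\tag{6}$$

where $Z$ ranges over the lower sets, or over the upper sets, of $X$.

### 4.3. Finitely many thresholds

Fix thresholds $u_1<\dots<u_k\le u_0$, masses $\mu_j>0$, and numbers $\varepsilon_j\in(0,1]$ such that

$$|u_i-u_j|\ge\max(\varepsilon_i,\varepsilon_j)\quad\text{for }i\ne j.\tag{7}$$

Then $z_j\le1$. Integrating $e^{u-u_0}$ over the disjoint intervals $(u_j-\varepsilon_j,u_j]$ gives

$$\sum_{j:\,z_j\le y}\varepsilon_jz_j\le2y.\tag{8}$$

Put

$$\omega_j=\frac{\mu_j(1+e^{u_j})}{T_2},\qquad v_j=\frac{\omega_j}{\varepsilon_jz_j}\le\frac{\mu_j\tau(u_j)}{\varepsilon_j}.$$

Let $f$ be the fit of $(a,b)$, and let $U_j^*=\{f>z_j\}$. We truncate the cost of rejecting a target far above the threshold, by setting $k_{xj}=\min\{1/z_j,\ 2/f(x)\}$. Define

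$$g_j(U)=\sum_x(k_{xj}a_x-b_x)\big(1_{U_j^*}(x)-1_U(x)\big),$$

and define $\hat g_j$ in the same way from $A,B$. Truncation occurs only inside $U^*_j$, so

$$G_{z_j}(U_j^*)-G_{z_j}(U)=g_j(U)+\sum_{x\notin U}(1/z_j-k_{xj})\,a_x.\tag{9}$$

The same identity holds for $\hat G$, $\hat g$ and $A$.

**Lemma 7.** *We have $g_j\ge0$ on upper sets. Let $\Xi$ be the maximum of*

$$\sum_j\omega_j\big[\tfrac12g_j(U_j)-\hat g_j(U_j)\big]$$

*over upper sets $U_1\supseteq\dots\supseteq U_k$. Then $\mathbb E\,\Xi\lesssim V(v)+\max_j\mu_j\varepsilon_j$.*

*Proof.* For a pair $(x,j)$ write $\Delta=|\log(f(x)/z_j)|$ and $\Delta_1=\min(1,\Delta)$.

*Step 1: level sets.* Drop the index $j$. Let $E=(U\,\triangle\,U^*)\cap\{f=y\}$, and let $\gamma$ be its contribution to $g(U)$.

If $y\le z$, then $E$ is an upper subset of the level set, and $\gamma=b(E)-a(E)/z$. By (2),

$$\gamma\ge(e^\Delta-1)\,k\,a(E),\qquad\gamma\ge(1-e^{-\Delta})\,b(E)\ge\tfrac12\Delta_1b(E).\tag{10}$$

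If $y>z$, then $E$ is a lower subset, $\gamma=k\,a(E)-b(E)$, and $ky=\min(e^\Delta,2)$. By (2),

$$\gamma\ge\big(1-\tfrac1{ky}\big)k\,a(E)\ge\tfrac12\Delta_1k\,a(E),\qquad\gamma\ge(ky-1)\,b(E)\ge\Delta_1b(E).\tag{11}$$

At $y=0$ the measure $a$ vanishes, and at $y=\infty$ both $k$ and $b$ vanish. The corresponding terms are read as zero. In all cases $\gamma\ge0$, so $g\ge0$.

*Step 2: the noise.* The difference $g_j(U_j)-\hat g_j(U_j)$ consists of four sums:

- on $U_j^*\setminus U_j$, those of $-k(A-a)$ and of $B-b$;
- on $U_j\setminus U_j^*$, those of $-(B-b)$ and of $k(A-a)$.

The rejected pairs $\{(x,j):x\notin U_j\}$ form a lower set, and the accepted pairs form an upper set. Apply Lemma 6 to each of the four sums, with weights $72v_j$. Take $\alpha_{xj}=\varepsilon_jz_jk_{xj}/72$ for $A$, and $\alpha_{xj}=\varepsilon_jz_j/72$ for $B$. Set $\alpha_{xj}=0$ if $x$ is on the other side of $U_j^*$. Let $\bar\alpha_{xj}$ sum over the thresholds between $f(x)$ and $z_j$, including $z_j$.

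By (7), $72\bar\alpha_{xj}\le\varepsilon_j+\Delta$ in all four cases. In the first three cases, (8) also gives $72\bar\alpha_{xj}\le4$, using $k_{xi}\le2/f(x)$ for $A$ and $z_i\le1$ for $B$. Hence

$$72(e^{\bar\alpha_{xj}}-1)\le\begin{cases}8\Delta_1+2\varepsilon_j&\text{in the first three cases,}\\ e^{\varepsilon_j+\Delta}-1\le3(e^\Delta-1)+2\varepsilon_j&\text{in the fourth.}\end{cases}$$

Outside $L_j=\{x:\Delta<\varepsilon_j/2\}$ we have $\varepsilon_j\le2\Delta_1$. The two bounds are therefore at most $12\Delta_1$ and $12(e^\Delta-1)$, plus $2\varepsilon_j$ on $L_j$. By (10) and (11), the terms subtracted in the four applications of Lemma 6 total at most

$$\frac{12\cdot3}{72}\sum_j\omega_jg_j(U_j)+\sum_j\omega_j\varepsilon_j\big(a(L_j)/z_j+b(L_j)\big).$$

*Step 3: scores near a threshold.* The sets $L_j$ are disjoint unions of level sets, so $a(L_j)/z_j\asymp b(L_j)$ by (2). Equivalently, $P(L_j)\asymp e^{u_j}Q(L_j)$. The last sum is thus

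$$\lesssim\sum_j\mu_j\varepsilon_j\,(P+Q)(L_j)\le2\max_j\mu_j\varepsilon_j.$$

Moving $\frac12\sum_j\omega_jg_j(U_j)$ to the left proves the lemma. ∎

**Theorem 8.** *(a) For $\hat w_0$,*

$$\sum_j\mu_j\operatorname{gap}(u_j)\lesssim V(v)+\max_j\mu_j\varepsilon_j.$$

*(b) If $X$ is totally ordered and the $u_j$ lie in the middle range, the same holds for every $\hat w_s$, with $\sum_jv_j$ in place of $V(v)$.*

*Proof.* Let $U_j$ be the acceptance sets, and let $\hat U_j=\{\hat f\ge z_j\}$. From (1),

$$\mu_j\operatorname{gap}(u_j)\le\omega_j\,\mathbb E\big[G_{z_j}(U_j^*)-G_{z_j}(U_j)\big]+\omega_j\,\mathbb E\big[\hat G_{z_j}(\hat U_j)-\hat G_{z_j}(U_j^*)\big].$$

By the empirical form of (9), the second bracket is at most $-\hat g_j(\hat U_j)$. These terms total at most $\mathbb E\,\Xi$. We split the first bracket by (9) into $g_j(U_j)$ and a remainder.

*(a), the term $g_j(U_j)$.* The set $U_j=\{f^+\ge z_j\}$ is the union of $\hat U_j$ and the sets $H_x$ over its minimal elements $x$. By Lemma 3 and (9),

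$$\hat g_j(U_j)\le\hat G_{z_j}(\hat U_j)-\hat G_{z_j}(U_j)\le p_j:=\sum_{x\text{ minimal in }U_j}1/f^+(x).$$

The sets $U_j$ are nested. So, along one chain of pairs, at most one score $x$ occurs in pairs $(x,j)$ with $x$ minimal in $U_j$. For this score, (8) bounds the sum of $\varepsilon_jz_j/f^+(x)$ by 2. Thus (5) gives $\sum_j\omega_jp_j\le2V(v)$, and

$$\sum_j\omega_jg_j(U_j)\le2\,\Xi+4V(v).$$

*(a), the remainder.* By Lemma 4, its mean is at most the mean of

$$\sum_{x\in E_j}(1/z_j-k_{xj})A'_x,\qquad E_j=U_j^*\cap\{\hat f'<z_j\}.$$

By (2), $A'(E_j)/z_j\le B(E_j)$. Since $A'\ge A$, the displayed sum is at most

$$B(E_j)-\sum_{x\in E_j}k_{xj}A_x=-\hat g_j\big(U_j^*\cap\{\hat f'\ge z_j\}\big).\tag{12}$$

The sets on the right are nested upper sets, so the weighted total is at most $\Xi$. Lemma 7 finishes (a).

*(b).* On a total order, the set (3) is either $\hat U_j$ or $\hat U_j\cup H_x$, where $f^+(x)\ge e^sz_j$. Hence

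$$\hat G_{z_j}(U_j)\ge\hat G_{z_j}(\hat U_j)-e^{-s}/z_j.\tag{13}$$

As $\omega_j/z_j\le v_j$, this gives $\sum_j\omega_jg_j(U_j)\le2\,\Xi+2\sum_jv_j$.

For the remainder, use $U_j\supseteq\hat U_j$ and apply (6) with $\phi_x=1-z_jk_{xj}$. Its mean is at most

$$2\,\mathbb E\sum_{x\notin\hat U_j}(1/z_j-k_{xj})A_x+O(1/z_j).$$

The argument for (12), with $\hat f$ and $A$, bounds the inner sum by $-\hat g_j(U_j^*\cap\hat U_j)$. Finally $V(v)\le\sum_jv_j$, so Lemma 7 finishes (b). ∎

### 4.4. All scoring rules and priors

**Theorem 9.** *For $\hat w_0$ and $u_-\le t\le u_0$,*

$$\int_{(-\infty,t]}\operatorname{gap}\,d\mu\lesssim\Big(1+\frac{d\max(t,0)}{T_1}\Big)\mathcal R(\mu).$$

*Proof.* For $u\le u_-$ we have $u\le0$, so Lemma 4 gives $\operatorname{gap}(u)\le2$. These thresholds contribute at most $2\mathcal R(\mu)$.

Put $\kappa=2\kappa^*$. Cut the line into *slots*, moving left from $t+1$. Given a right endpoint $r$, choose the largest $l\in[r-1,r)$ such that $\mu([l,r])(r-l)\ge\kappa$, and call $[l,r]$ *heavy*. The largest such $l$ exists, if any does, by left continuity. If there is none, take $l=r-1$ and call the slot *light*. In both cases

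$$\mu((l,r])\,(r-l)\le\kappa.$$

The lengths are bounded below. Stop on reaching or passing $u_--1$, and number the slots $J_j$ from left to right.

Consider any stack on these slots. Its heavy slots cost less than 1 in total, because $\kappa>\kappa^*$. Its light slots have unit length and carry at most $d$ points each. By (4), their cost is $\lesssim d\,(e^{-u_-}+\max(t,0))/T_1$. So every such stack has cost

$$\lesssim W:=1+d\max(t,0)/T_1.$$

Now take the half-open slots that meet $(u_-,t]$ and whose indices have a given parity. Each has two neighbours. Choose any $u_j\in(u_-,t]$ in each, and put

$$\varepsilon_j=\min(|J_{j-1}|,|J_j|,|J_{j+1}|),\qquad\mu_j=\kappa/\varepsilon_j.$$

Then (7) holds, $\mu_j$ is at least the mass of the half-open slot, and

$$v_j\lesssim\kappa\big(c(J_{j-1})+c(J_j)+c(J_{j+1})\big).$$

An ordered family placed on the slots $J_{j-1}$ is a stack, and likewise for $J_j$ and $J_{j+1}$. So $V(v)\lesssim\kappa W$, and Theorem 8(a) gives $\sum_j\mu_j\operatorname{gap}(u_j)\lesssim\kappa W$. Take the supremum over the choices of $u_j$, and add the two parities. ∎

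*Proof of Theorem 1(ii).* Apply Theorem 9 with $t=u_0$. For thresholds above $u_0$, apply it with the classes exchanged. ∎

### 4.5. The lower bound

**Lemma 10.** *Suppose a stack has cost at least 1. Then there are distinct points $\bot,x_1,\dots,x_r,\top$, listed in an order extending $\prec$, and intervals $I_{x_i}$ from the stack, with the following properties.*

- *$\sum_ic(I_{x_i})\ge1/18$.*
- *If $x_i\prec x_j$, then $I_{x_i}$ lies to the left of $I_{x_j}$, at distance at least $(|I_{x_i}|+|I_{x_j}|)/8$.*

*Proof.* Let $j$ point to one neighbour $j'=j\pm1$ with $|I_{j'}|<|I_j|/4$ and $\operatorname{dist}(I_j,I_{j'})\le1$, if there is one. Then $c(I_{j'})\ge16e^{-2}c(I_j)\ge2c(I_j)$.

Following the pointers leads to a *root*. The indices leading to a given root are consecutive, and their intervals together cost at most three times the root interval. Give each root the largest antichain among these indices. This gives a stack of cost at least $1/3$.

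Keep the roots of one parity, retaining cost at least $1/6$. Since roots point nowhere, any two kept intervals are separated by at least a quarter of the longer length.

List the remaining points in the order of their intervals. If deleting the first and last leaves a third of the cost, call them $\bot$ and $\top$. Otherwise one of them carries a third of the cost. In that case list any three points of $X$ in an order extending $\prec$, and give its interval to the middle one. ∎

*Proof of Theorem 1(i).* Suppose $P,Q$ have finite support and a monotone likelihood ratio. Then the Bayes LLR extends to a monotone map on $X$. The regret is the $\mu$-integral of the expected sum of

$$|P_x-e^uQ_x|/\min(1,e^u)\tag{14}$$

over the points $x$ decided wrongly at threshold $u$.

We attach independent uniform signs to certain points. If flipping a sign changes the law of the data by at most $1/2$ in total variation, then every guess of that sign errs with probability at least $1/4$.

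*The term $\kappa^*$.* Take a stack of cost at least 1 with all $\mu(I_j)|I_j|\ge\kappa$, and apply Lemma 10. Let $u_x$ be the midpoint of $I_x$. For a small absolute constant $\gamma\le1/4$, put

$$q_x=\gamma\,c(I_x)\Big/\sum_yc(I_y).$$

Start from $P_x=q_x\sigma(u_x)$ and $Q_x=q_x\sigma(-u_x)$. According to the sign of $x$, move its LLR to $u_x\pm5|I_x|/8$. Do this by rescaling $P_x$ if $u_x\le u_0$, and $Q_x$ otherwise. Put the remaining $P$-mass on $\top$ and the remaining $Q$-mass on $\bot$. Each is at least $1/2$. By Lemma 10 the likelihood ratio is monotone.

If $u_x\le u_0$, then by (4), flipping the sign of $x$ changes $P$ by squared Hellinger distance

$$\lesssim q_x\sigma(u_x)|I_x|^2\le18\gamma\,\tau(u_x)\sigma(u_x)\le36\gamma/T_1.$$

The other case is symmetric. For small $\gamma$, the total variation between the laws of the data is therefore at most $1/2$.

At every $u\in I_x$, the correct decision at $x$ is its sign, and (14) is $\gtrsim q_x|I_x|$. The average regret is thus $\gtrsim\sum_xq_x|I_x|\,\mu(I_x)\ge\gamma\kappa$.

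*The tails.* Choose an antichain of $\max(1,d-2)\ge d/3$ points, together with points $\bot,\top$ that can be listed before and after it. If $d\ge3$, take them all from a largest antichain. Otherwise use any three points.

On the antichain put $Q_x=1/(4d)$, and let the sign choose $P_x\in\{0,1/(2T_1)\}$. Place the remaining masses as before. A flip changes the law of the data by at most $1/2$. For $u\le u_-$, the correct decision is the sign, and (14) is at least $1/(4d)$. The average regret is at least $\mu((-\infty,u_-])/48$. The upper tail is symmetric. ∎

## 5. The price of class imbalance

Now let $X=\mathbb R$ and $T_1\le T_2$, so that $u_0=\beta T_1$. When $\beta$ is large, the middle range is much longer than the number of targets. A calibrator must then allow for target mass at many places where it has seen none. Lemma 11 bounds what this costs $\hat w_s$, and Lemma 12 bounds from below what it costs any calibrator.

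**Lemma 11.** *Let $P,Q$ have finite support, and put $\Psi(u)=\min_{U\text{ upper}}D_u(U)$. Let $\lambda$ be a measure on the middle range that gives mass at most $K$ to every unit interval. Then*

$$\operatorname{Reg}_\lambda(\hat w_s)\le\int\big(\Psi(u+s)-\Psi(u)\big)\lambda(du)+O\big(K+e^{-s}\lambda(\mathbb R)/T_1\big).$$

*Proof.* Let $U$ be the set (3). It contains $\{f^+\ge e^sz\}$. By Lemma 4 and the optimality of $\hat f'$, every fixed upper set $H$ satisfies

$$\mathbb EP(U^c)\le\frac{\mathbb EA'(\hat f'<e^sz)}{T_1+1}\le\frac{\mathbb E[A'(H^c)+e^szB(H)]}{T_1+1}\le D_{u+s}(H).$$

So $\mathbb EP(U^c)\le\Psi(u+s)$. It remains to bound the integral of $e^uQ(U)=z\,b(U)/T_1$.

Let $\Phi(u)=\min_H[A(H^c)+zB(H)]$, a nondecreasing function with values in $[0,T_1]$. By (13) and the definition of $\Phi$,

$$A(U^c)+zB(U)\le\Phi(u)+e^{-s},\qquad A(U^c)+zB(U)/e\ge\Phi(u-1).$$

Subtracting, and then using (6), gives

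$$\mathbb E\,z\,b(U)\lesssim\mathbb E[\Phi(u)-\Phi(u-1)]+e^{-s}+z.$$

Integrate against $\lambda$ one unit interval at a time. The first term telescopes to at most $2KT_1$. The last gives a geometric sum, which is $O(K)$. Divide by $T_1$. ∎

On $[0,\infty)$, the function $\Psi$ is nondecreasing with values in $[0,1]$. So $\int_0^\infty(\Psi(u+s)-\Psi(u))\,du\le s$. Let $\mathrm{Leb}_E$ be Lebesgue measure on a subset $E$ of the middle range. Choosing $s=\log(1+|E|/T_1)$ in Lemma 11 gives

$$M(\mathrm{Leb}_E)\le\log(1+|E|/T_1)+O(1).\tag{15}$$

**Lemma 12.** *Let $W_1,\dots,W_{2T_1N}\subseteq[0,\infty)$ be intervals of length $\ell$, in increasing order, separated by gaps of at least 2. Let $\lambda_i$ be a probability measure on $W_i$, and write $\lambda_S=\sum_{i\in S}\lambda_i$. Split the indices into $2T_1$ groups of size $N$, and form $S$ by choosing one index from each group, uniformly and independently.*

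*There are pairs $(P_S,Q)$ with monotone likelihood ratios such that, for every calibrator, some $\varphi\in[0,1]$ satisfies*

$$\mathbb E_S\operatorname{Reg}_{\lambda_S}\ge\frac{1-\varphi}8,\qquad\mathbb E_S\operatorname{Reg}_{\lambda_{S^c}}\ge\frac{\varphi\,(N-1)e^{-\ell}}{16}.$$

*Proof.* Let $t_i$ be the right endpoint of $W_i$, and put $y_i=t_i+\log(4T_1)$. Let $Q$ be the standard exponential distribution, and let

$$P_S=\frac1{2T_1}\sum_{i\in S}Q\big(\,\cdot\mid[y_i,\infty)\big).$$

The likelihood ratio at $x$ is the sum of $2e^{t_i}$ over $i\in S$ with $y_i\le x$. It is monotone.

Consider the cell $C_i=[y_i,y_i+\log2)$, which satisfies $e^{t_i}Q(C_i)=1/(8T_1)$. If $i\in S$, the ratio on $C_i$ is at least $2e^{t_i}$. Otherwise it is at most

$$2e^{t_i-\ell}/(e^2-1)\le\tfrac12e^{t_i-\ell}.$$

Put $\varphi_i=\int Q(\hat w\ge u\mid C_i)\,\lambda_i(du)$. The excess cost at $u\ge0$ is the $Q$-integral of $|dP_S/dQ-e^u|$ over the wrongly decided scores. So the excess risk under $\lambda_i$ is at least

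$$\frac{1-\varphi_i}{8T_1}\quad\text{if }i\in S,\qquad\frac{\varphi_ie^{-\ell}}{16T_1}\quad\text{if }i\notin S.$$

Reveal the group from which each target was drawn. The expected number of groups that produce no target is $2T_1(1-\frac1{2T_1})^{T_1}\ge T_1$. Given the data, the index chosen in such a group is still uniform.

Let $\bar\varphi_g$ be the mean of $\varphi_i$ over group $g$. Define $\varphi$ as the expected sum of $\bar\varphi_g$ over the unseen groups, divided by their expected number. Summing the two costs over those groups proves both inequalities. ∎

*Proof of Theorem 2.* For bounded $\beta$, use Theorem 1 and $\Pi\ge1$. From now on let $\beta$ exceed a large absolute constant.

*Lower bound.* Put $\ell=\frac12\log\beta$ and $N=\lfloor\beta/(2\ell+4)\rfloor$. The intervals of Lemma 12 then fit inside $(0,u_0)$. Take each $\lambda_i$ uniform. By (15), every $S$ satisfies

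$$M(\ell\lambda_S)\lesssim\log\ell,\qquad M(\ell\lambda_{S^c})\lesssim\log\beta.$$

Fix a calibrator. If $\varphi\le1/2$, some $S$ gives it regret at least $\ell/16$ under $\ell\lambda_S$. Otherwise some $S$ gives it regret at least $\ell(N-1)e^{-\ell}/32\gtrsim\sqrt\beta$ under $\ell\lambda_{S^c}$. In either case its ratio to the minimax regret is $\gtrsim\log\beta/\log\log\beta$.

*Upper bound.* Fix $\mu$, and put $s=\lceil\log\beta\rceil$ and $\kappa=2\kappa^*$. We may assume finite supports. We bound the regret of $\hat w_s$ on four sets of thresholds.

1. *Outside the middle range.* Here $\hat w_s$ decides as $\hat w_0$ does. Apply Theorem 9 with $t=0$, and with the classes exchanged and $t=-u_0$. The contribution is $\lesssim\mathcal R(\mu)$.

2. *Heavy slots in the middle range.* Use the slots of §4.4, with $t=u_0$. On the line, each slot can be given one point, so the heavy slots satisfy $\sum c(J_j)<1$. For a heavy slot, $\varepsilon_j$ is the length of that slot or of a heavy neighbour. Thus $\sum v_j\lesssim\kappa$ over the heavy slots. By Theorem 8(b), their contribution is $\lesssim\kappa$.

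Let $\mu'$ be the remaining part of $\mu$. It lies on light slots, so it gives mass at most $2\kappa$ to each unit interval. Cut $[0,\infty)$ into blocks $[is,(i+1)s)$. Call the $T_1$ blocks of largest $\mu'$-mass the *top* blocks, and let $F$ be their average mass.

3. *Top blocks.* Cut them into unit intervals. Apply Theorem 8(b) to alternate intervals, with $\varepsilon_j=1$ and with their $\mu'$-masses as the $\mu_j$. Since $\tau\le4/T_1$ in the middle range, the contribution is $\lesssim F+\kappa$.

4. *Other blocks.* Each has mass at most $F$. The integral in Lemma 11 is therefore at most
$$F\sum_i\big[\Psi((i+2)s)-\Psi(is)\big]\le2F.$$
The other term is $\lesssim\kappa\,(1+e^{-s}\beta)\lesssim\kappa$.

Hence $\sup_{P,Q}\operatorname{Reg}_\mu(\hat w_s)\lesssim\mathcal R(\mu)+F$. Put $q=\lceil2s/\log s\rceil$. It suffices to show that $F\lesssim q\,M(\mu)$. If $F\le q\kappa$, this follows from Theorem 1(i).

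Suppose $F>q\kappa$. Cut each top block into $q$ windows of length $\ell=s/q$, so that $2\le\ell\le\frac12\log s$. Call a window *rich* if its $\mu'$-mass is at least $F/(2q)$. The rich windows have total mass at least $T_1F/2$, and each has mass at most $4\kappa\ell$. So there are at least $T_1q/(8\ell)$ of them.

Keep every second rich window. Since $s$ is large and $e^\ell\le\sqrt s$, at least $2T_1N$ remain, where $N=\lceil e^\ell\rceil+1$. Apply Lemma 12 with $\lambda_i$ proportional to $\mu'$ on these windows. Then $\mu\ge\frac F{2q}(\lambda_S+\lambda_{S^c})$, and under $(P_S,Q)$ the excess cost is nonnegative at every threshold. Therefore

$$M(\mu)\ge\frac F{2q}\min_{0\le\varphi\le1}\Big(\frac{1-\varphi}8+\frac\varphi{16}\Big)=\frac F{32q}.$$

Since $q\asymp\log\beta/\log\log\beta$, the proof is complete. ∎

## 6. Discussion

Under the hypotheses of Theorem 1, and for bounded $\beta$, knowing the scoring rule and the prior improves the worst-case regret by at most an absolute factor. The same theorem bears on the use of PAV as an evaluation reference. The PAV objective on a sample underestimates the best monotone risk on average, and this bias is $O((1+\beta)M(\mu))$.

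Theorem 2 shows where the analogy with the training data ends. The PAV-LLR solution is exactly optimal on every sample, whatever the class proportions. On new data, under sufficiently extreme imbalance, no calibrator is optimal for all rules even up to a constant.

The results concern expected risk with independent trials, and the constants have not been optimized. Theorem 1 does not cover orders of infinite width, such as $\mathbb R^2$ with the coordinatewise order. The exact price for large $\beta$ is determined here only for real scores.

## Appendix A. Two examples of the rate

*One operating point.* If $\mu=\delta_u$ with $u_-<u<u_+$, then $\mathcal R\asymp\sqrt{d\,\tau(u)}$. For the lower bound, place a largest antichain on an interval of length $\frac12\sqrt{d\,\tau(u)}\le1$ centred at $u$. For the upper bound, note that at most two intervals of a stack contain $u$.

*The logarithmic rule at target prior $p\le1/3$.* Let $X$ consist of $d$ mutually incomparable copies of $\mathbb R$. Put

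$$\zeta=d\Big(\frac{\log(1/p)}{T_1}+\frac1{pT_2}\Big).$$

If $\zeta\le1$, then $\mathcal R\asymp p\,\zeta^{2/3}$.

Indeed, $\mu$ has density $h(u)\asymp\min(pe^u,\,p,\,e^{-u})$, so the tail term is $O(p\zeta)$. If $\mu(I)|I|\ge\kappa$, then Hölder's inequality gives $c(I)\lesssim\kappa^{-3/2}\int_Ih^{3/2}\tau$. Summing over a stack of cost at least 1 gives

$$\kappa^{3/2}\lesssim d\int h^{3/2}\tau\asymp p^{3/2}\zeta.$$

Conversely, tile $[0,\log(1/p)]$ by intervals of length $\delta$, each carrying one point from every copy. The cost is $\asymp\zeta/\delta^3$, and $\mu(I)|I|\asymp p\delta^2$. Take $\delta$ to be a small multiple of $\zeta^{1/3}$.
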